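\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RLCV}{\mathcal{RLCV}}
\newcommand{\ALCV}{\mathcal{ALCV}}

\begin{document}
\title{A Short Hardness Proof for the Relative Least-Core Value of Truncated Submodular Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{relative least-core value} measures how far a cooperative game is from having a stable allocation.
Chen, Shan, Sun and Zhang proved that it is NP-hard to compute when the profit is a submodular function truncated at a given threshold, even if that function is the influence spread in a social network.
We prove this theorem by a reduction from MAX-CUT that needs no gadgets: take two copies of the input graph and let each vertex influence its incident edges.
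All influence probabilities are $1$, and the analysis consists of two edge counts.
The reduction preserves approximation gaps, and it applies to the \emph{absolute} least-core value as well.
We also give a short proof of the same authors' polynomial time test for a nonempty core.
\end{abstract}

\section{Introduction}
Suppose that several influential users of a social network sell their reach jointly to an advertiser, who pays for every person reached but only hires groups whose reach is large enough.
The users would like to divide the payment so that no subgroup gains much by leaving.
Chen, Shan, Sun and Zhang \cite{CSSZ} modeled this situation as a cooperative game with a truncated submodular profit function.
They showed that perfect stability is easy to recognize, whereas the best achievable degree of stability is NP-hard to compute.
This paper gives a short explanation of that hardness.

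\textbf{Solution Concepts in Cooperative Games.}
Let $\Gamma=(V,\gamma)$ be a game with a finite player set $V$ and profits $\gamma(S)\ge 0$ for the \emph{coalitions} $S\subseteq V$, where $\gamma(\emptyset)=0$.
Write $x(S)=\sum_{i\in S}x_i$.
An \emph{allocation} is a nonnegative vector $x$ with $x(V)=\gamma(V)$.
The \emph{dissatisfaction} of $S$ is $dv(S,x)=\max\{\gamma(S)-x(S),0\}$, and the \emph{core} consists of the allocations under which every dissatisfaction is zero.

\begin{definition}
The \emph{relative} and \emph{absolute least-core values} of a game $\Gamma$ with $\gamma(V)>0$ are
\[
\RLCV(\Gamma)=\min_x\max_{S:\,\gamma(S)>0}\frac{dv(S,x)}{\gamma(S)},
\qquad
\ALCV(\Gamma)=\min_x\max_{S}dv(S,x),
\]
where $x$ ranges over all allocations.
\end{definition}

\textbf{Contributions.}
We take the main theorem of \cite{CSSZ} to be its Theorem~4: computing $\RLCV$ is NP-hard, even for influence cooperative games.
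The original proof encodes a SAT formula on $n$ variables in a three-layer network with $2n+2$ auxiliary players and probabilities such as $1-2^{-1/n}$.
It then uses three disjoint coalitions in one direction, and a perturbed allocation with a case analysis in the other.

Our proof (Theorem~\ref{thm:main}) has no auxiliary players, no fractional probabilities and no perturbation.
It examines one allocation and one pair of complementary coalitions.
Its only external ingredient is the NP-completeness of MAX-CUT.
The same two estimates transfer the approximation hardness of MAX-CUT to $\RLCV$ (Corollary~\ref{cor:gap}) and to $\ALCV$ (Theorem~\ref{thm:alcv}), for which \cite{CSSZ} uses a separate reduction.
We also shorten the proof of the core characterization of \cite{CSSZ} (Theorem~\ref{thm:core}).
We do not reprove the other algorithmic results of that paper.
One of them, the additive approximation in its Theorem~6, would imply P${}={}$NP (Remark~\ref{rem:full}).

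\textbf{Related Work.}
The link between cuts and the allocation that pays each vertex half its degree goes back to Deng and Papadimitriou \cite{DP}.
Schulz and Uhan \cite{SU} reduced MAX-CUT to the absolute least-core value by playing a degree allocation against two complementary coalitions.
The proof of \cite[Theorem~5]{CSSZ} does this for influence games with threshold $0$.
These are the arguments closest to ours, and we borrow their edge count.
They do not give hardness of the relative value, which is computable in polynomial time at threshold $0$ \cite[Theorem~2]{CSSZ}.
Our addition is to let the threshold bound the denominator of the relative value, and to double the graph so that both sides of a large cut reach the threshold.
Doubling itself is the folklore reduction from maximum cut to maximum bisection.

Elkind et al.\ \cite{EGGW} use two disjoint winning coalitions in a similar way for weighted voting games.
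Related least-core problems are studied in \cite{ABH} for threshold versions of monotone games and in \cite{FKP} for spanning tree games.
There are also indirect routes to the main theorem.
When a coalition must cover every target, linear programming duality turns the relative value into a fractional packing or coloring problem.
Such problems are known to be NP-hard through 3-SAT gadgets \cite{CTLW}, the ellipsoid method \cite{GLS}, or graph products \cite[Proposition~2.2]{CFGLL}.
Our proof uses neither duality nor those results.

\section{Model and Problems}
\subsection{Truncated Submodular Games}
Let $\sigma:2^V\to\mathbb{R}$ be monotone and submodular with $\sigma(\emptyset)=0$.
Thus the increment $\sigma(S\cup\{i\})-\sigma(S)$ is nonnegative and does not increase as $S\subseteq V\setminus\{i\}$ grows.
In particular, $\sigma$ is subadditive.
Given a threshold $0\le\eta\le\sigma(V)$, call $S$ \emph{successful} if $\sigma(S)\ge\eta$.
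In the game $(V,\sigma,\eta)$, a successful coalition has profit $\sigma(S)$ and any other coalition has profit $0$.

\subsection{Computational Problems}
The threshold is part of the input, and $\sigma$ is accessed through a value oracle.
The first problem is to find an allocation in the core or report that there is none.
The others are to compute $\RLCV$ and $\ALCV$ for games whose core is empty.
A \emph{$\rho$-approximation} of a value $z$ is a number in $[z,\rho z]$.

\subsection{Influence Cooperative Games}
A social graph is a directed graph on players $V$ and targets $U$, with a probability on each arc.
In the independent cascade model \cite{KKT}, a seed set $S\subseteq V$ starts active.
Each node that becomes active tries once to activate each out-neighbor, and succeeds independently with the probability on that arc.

\begin{definition}
The game $(V,\sigma,\eta)$ is an \emph{influence cooperative game} if $\sigma(S)$ is the expected number of targets activated from $S$ in a given social graph.
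\end{definition}

We only use arcs of probability $1$ from players to targets.
Then $\sigma(S)$ is the number of out-neighbors of $S$, so oracle queries can be answered in polynomial time.

\section{Computing Core}
The following is \cite[Lemma~1 and Theorem~1]{CSSZ}. The later sections do not depend on it.

\begin{theorem}\label{thm:core}
The core of $(V,\sigma,\eta)$ is nonempty if and only if
(i) $\sigma(V\setminus\{j\})<\eta$ for some player $j$, or
(ii) $\sigma(V)=\sum_{i\in V}\sigma(\{i\})$.
In polynomial time, with $2|V|+1$ oracle queries, one can find an allocation in the core or report that there is none.
\end{theorem}

\begin{proof}
Under (i), every successful coalition contains $j$, so paying everything to $j$ gives a core allocation.
Under (ii), $x_i=\sigma(\{i\})$ is a core allocation by subadditivity.

Conversely, suppose that $x$ is in the core and (i) fails.
The constraint for $V\setminus\{i\}$ gives $x_i\le\sigma(V)-\sigma(V\setminus\{i\})$.
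By submodularity, adding $i$ to any coalition not containing it therefore raises $\sigma$ by at least $x_i$.
Adding all other players to $\{j\}$ yields $\sigma(V)\ge\sigma(\{j\})+x(V\setminus\{j\})$, that is, $x_j\ge\sigma(\{j\})$.
Summing over $j$ and using subadditivity gives (ii).

Both tests and both allocations use only the values of $\sigma$ on $V$, on the singletons and on their complements.
\end{proof}

Condition (ii) is equivalent to additivity of $\sigma$, the form stated in \cite{CSSZ}, because
$\sigma(V)\le\sigma(S)+\sum_{i\notin S}\sigma(\{i\})\le\sum_{i\in V}\sigma(\{i\})$ for every $S$.

\section{Computing Relative Least-Core Value}\label{sec:rlcv}
An instance of MAX-CUT is a loopless graph $G$ with $m$ edges and an integer $1\le k\le m$.
Let $c$ be the largest number of edges crossing a partition of the vertices into two parts.
Deciding whether $c\ge k$ is NP-complete \cite{GJS}.

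\begin{theorem}\label{thm:main}
Computing $\RLCV$ is NP-hard, even for influence cooperative games with an empty core in which every probability is $1$ and every target has two in-neighbors.
\end{theorem}

\begin{proof}
Take two disjoint copies of $G$.
Their vertices are the players, their $2m$ edges are the targets, and each vertex influences its incident edges with probability $1$.
So $\sigma(S)$ counts the edges with an endpoint in $S$.
Let $\Gamma(G,k)$ be this game with threshold $\eta=m+k$.
Its core is empty: each $V\setminus\{v\}$ already earns the full profit $2m$, so a core allocation could pay nothing to any $v$.

\emph{Upper bound.}
Pay each vertex half its degree, which distributes $2m$ in total.
An edge contributes $1/2$ to $\sigma(S)-x(S)$ if exactly one of its endpoints is in $S$, and $0$ otherwise.
Each copy has at most $c$ edges of the first kind, so $\sigma(S)-x(S)\le c$.
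Every successful coalition has profit at least $m+k$. Hence
\begin{equation}\label{eq:upper}
\RLCV(\Gamma(G,k))\le\frac{c}{m+k}.
\end{equation}

\emph{Lower bound.}
Suppose $c\ge k$, and let $(A,B)$ be a maximum cut of $G$.
Let $S$ consist of $A$ in the first copy and $B$ in the second.
Then $S$ touches both copies of each cut edge and exactly one copy of each other edge, and so does $V\setminus S$.
Both coalitions are therefore successful, with profit $m+c$.
Any allocation pays one of them at most $m$, leaving it with dissatisfaction at least $c$. Hence
\begin{equation}\label{eq:lower}
\RLCV(\Gamma(G,k))\ge\frac{c}{m+c}\ge\frac{k}{m+k}\qquad\text{if }c\ge k.
\end{equation}

By (\ref{eq:upper}) and (\ref{eq:lower}), $c\ge k$ if and only if $\RLCV(\Gamma(G,k))\ge k/(m+k)$.
\end{proof}

The reduction also preserves gaps.
For $\rho\ge1$, let $\rho$-GAP-CUT be the problem of distinguishing $c\ge k$ from $c<k/\rho$.
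It is NP-hard for every fixed $\rho<17/16$ \cite{Hastad}.
Under the unique games conjecture it is NP-hard for every fixed $\rho<1/\alpha$, where
$\alpha=\frac{2}{\pi}\min_{0<\theta\le\pi}\frac{\theta}{1-\cos\theta}=0.8785\ldots$ \cite{KKMO}.
See \cite{CST} for the removal of edge weights.

\begin{corollary}\label{cor:gap}
A polynomial time $\rho$-approximation of $\RLCV$ for the games of Theorem~\ref{thm:main} would solve $\rho$-GAP-CUT in polynomial time.
\end{corollary}

\begin{proof}
Run it on $\Gamma(G,k)$.
If $c\ge k$, the output is at least $k/(m+k)$ by (\ref{eq:lower}).
If $c<k/\rho$, the output is at most $\rho c/(m+k)<k/(m+k)$ by (\ref{eq:upper}).
\end{proof}

\section{Computing Absolute Least-Core Value}
The absolute value needs no further construction.

\begin{theorem}\label{thm:alcv}
For every loopless graph $G$ with at least one edge, $\ALCV(\Gamma(G,1))=c$.
Hence a polynomial time $\rho$-approximation of $\ALCV$ for influence cooperative games would solve $\rho$-GAP-CUT in polynomial time.
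\end{theorem}

\begin{proof}
In the proof of Theorem~\ref{thm:main}, the half-degree allocation keeps every dissatisfaction at most $c$.
Since $c\ge1$, the lower bound applies with $k=1$, so every allocation leaves some coalition with dissatisfaction at least $c$.
\end{proof}

This recovers the hardness bound $1/\alpha=1.138\ldots$ under the unique games conjecture, which \cite[Theorem~5]{CSSZ} states in the rounded form $1.139$.

\begin{remark}\label{rem:full}
Much larger gaps can be imported from graph coloring. Nothing above uses this observation.
Let $G$ have $n$ vertices and $m\ge1$ edges, and build the game on a single copy of $G$ with $\eta=\sigma(V)=m$.
The core is empty as before.
The successful coalitions are the complements of the independent sets $I$, and $dv(V\setminus I,x)=x(I)$.
The fractional chromatic number satisfies
$\chi_f(G)=\max_{x\ge0,\,x\ne0}x(V)/\max_I x(I)$ \cite{ScU}. Therefore
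\[
\RLCV=1/\chi_f(G),\qquad \ALCV=m/\chi_f(G).
\]
For some $\epsilon>0$, approximating $\chi_f$ within a factor $n^{\epsilon}$ is NP-hard \cite{LY}.
So neither value has a polynomial time constant-factor approximation unless P${}={}$NP.

Theorem~6 of \cite{CSSZ} asserts that an upper estimate of $\ALCV$ with additive error at most $\sigma(V)-\eta+2\delta$ can be found in time polynomial in $n$, $1/\delta$ and $\log\sigma(V)$.
In the present games $\sigma(V)=\eta$ and $\ALCV\ge1/n$, so $\delta=1/(2n)$ would give a $2$-approximation.
That assertion thus implies P${}={}$NP.
The problem lies in the dynamic program for \cite[Lemma~4]{CSSZ}.
It credits player $j$ with its increment over $\{1,\dots,j-1\}$, which may differ from its increment over the coalition being extended.
\end{remark}

\section{Conclusion and future work}
One game, built on two copies of a graph, shows that both least-core values are NP-hard to compute for influence cooperative games.
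The reduction uses thresholds above $\sigma(V)/2$, while the relative value is easy at threshold $0$.
A natural next step is to determine how its approximability depends on the ratio $\eta/\sigma(V)$.

\end{document}
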